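# Loss of the Nugget in Mixture-based Nonparametric Covariance Estimation, with an Exact Exponent for Hard-Core Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nugget of a spatial model decides how much of the data is treated as noise. When the covariance function is a mixture of Gaussian kernels, the nugget is the atom of the mixing measure at range zero. We ask whether nonparametric maximum likelihood finds this atom. On a class of irregular designs with a minimum spacing, it does not: for every true covariance in the model, the estimated nugget is exactly zero with probability tending to one. For a Matérn hard-core design with order $n$ sites, in any dimension, the largest probability of a positive estimate over all true covariances is $n^{-3/16+o(1)}$, and white noise attains this order. The exponent comes from the real zeros of Gaussian power series. On the square lattice, we show that white noise is fitted as an entirely noise-free smooth field with probability bounded away from zero.

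**Keywords:** Nugget Effect, Gaussian Scale Mixtures, Nonparametric Maximum Likelihood, Hard-Core Designs, Persistence Exponent

## 1 Introduction

Siriwardana, Song, Bao and Berg (2026) estimate an isotropic covariance function by nonparametric maximum likelihood (NPML) over mixtures of the kernels $\exp(-h^2/\alpha^2)$. They absorb the measurement error variance $\sigma_e^2$ into the mixing measure as an atom at $\alpha=0$, so that a single optimization estimates both signal and noise. They prove that a maximizer exists and can be taken to have finite support.

The atom at zero has a special role. If its estimate vanishes, the fitted noise-free surface passes through every observation and is assigned zero uncertainty there. The simulations of Siriwardana et al. also point to this atom. Their estimator is competitive with parametric fits when there is no nugget. At $\sigma_e=2$, however, its mean integrated squared error (ISE) is 0.90–1.01, against 0.26–0.37 for the exponential model.

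In this paper, we ask how often the NPML estimator reports any nugget at all. To keep a positive weight, the nugget must do at least as well as every short-range Gaussian kernel. On an irregular design, different short ranges emphasize different sets of close pairs, and the nugget has to win about $\log n$ nearly independent comparisons. We show that it therefore disappears, and for hard-core designs we find the exact exponent.

### 1.1 Related Work

In parametric models the nugget is among the easiest parameters to estimate. Tang, Zhang and Banerjee (2021) prove consistency of its maximum likelihood estimator in Matérn models, and Qaqish, Banerjee and Li (2026) obtain the root-$n$ rate for a single Gaussian kernel. Among nonparametric methods, Choi, Li and Wang (2013) estimate the nugget by subtracting the fitted covariance at zero from the sample variance. Wang and Ghosh (2023) prove uniform consistency of a sieve estimator for continuous covariances, under an identifiability assumption on the design. We know of no earlier result on the nugget of the NPML estimator.

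It is classical that measurement error is confounded with microscale variation (Cressie, 1993). Relatedly, completely monotone functions cannot be stably extrapolated toward the origin (Brown and Grabovsky, 2024). These facts obstruct uniform consistency, but do not say what a particular estimator does at a fixed covariance. Indeed, a consistent estimator of the nugget exists in our setting (Remark 1). Boundary inconsistency of NPML is known for monotone densities (Woodroofe and Sun, 1993), where the estimate has a nondegenerate limit. Here it collapses to zero.

Our proofs use the gradient condition for mixture likelihoods (Lindsay, 1983) and the observation of Hartigan (1985) that a mixture model can contain many nearly independent scores. The exact exponent rests on the theory of random polynomials without real zeros. Dembo, Poonen, Shao and Zeitouni (2002) reduced that problem to a stationary Gaussian process, and our lower bound follows their strategy of treating the extreme terms separately. The exponent of that process was derived by Poplavskyi and Schehr (2018) and proved by FitzGerald, Tribe and Zaboronski (2022). Our contribution is to show that it governs the global maximizer of a nonconcave spatial likelihood.

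Section 2 describes the designs, and Section 3 contains the main results. Section 4 treats the square lattice, and Section 5 discusses limitations. Three technical lemmas are proved in the Appendix.

## 2 Design Description

Let $\mathcal D_n=\{s_i\}\subset\mathbb R^d$ be the set of sites, with $d$ fixed and $n$ large, and write $L=\log n$. The *gap* of a pair of sites is $g_{ij}=\|s_i-s_j\|^2-1$. Let $J(g)$ be the number of unordered pairs with gap at most $g$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or on the true parameters. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$, and an event is negligible if its probability is.

**Assumption 1.** There are constants $a,b,\gamma>0$ with $a\gamma<1$ such that the following hold.

1. (Separation): $|\mathcal D_n|\asymp n$, and all gaps are nonnegative.
2. (Spread): every gap not exceeding $L^2$ lies in an interval $I\subset[0,\infty)$ of length $1/L$ such that each subinterval of $I$ of length $L^{-10}$ contains the gaps of at least $nL^{-b}$ pairs.
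3. (Contact): $J(g)\asymp ng^a$ for $n^{-\gamma}\le g\le1$.

Separation implies that a ball of radius $R\ge1$ contains $O(R^d)$ sites. Two standard random designs satisfy Assumption 1 outside a negligible event.

**Jittered Lattices.** Fix $0<\epsilon<1/2$. For $v$ in a cube of $n$ points of $\mathbb Z^d$, let $s_v=(v+\epsilon u_v)/(1-2\epsilon)$, where the $u_v$ are independent and uniform on $[-1,1]^d$. This is a rescaled design of the type studied by Bachoc (2014).

Only axis neighbors can have a gap below $g\le1$, and they do so with probability $\asymp g^{(d+3)/2}$. For any lattice displacement of length $O(L)$, the gap is an $O(L)$-Lipschitz function of the two jitters, whose range is an interval of length $\gtrsim1$. Each subinterval of length $L^{-10}/2$ thus has probability $\gtrsim L^{-22d}$. Chernoff bounds for families of disjoint pairs give Assumption 1 with $a=(d+3)/2$.

**Hard-Core Designs.** Take a Poisson process on $\mathbb R^d$ of fixed intensity $\rho$, with independent uniform marks. Delete each point that lies at distance less than 1 from a point of the process with a smaller mark. Let $\mathcal D_n$ be the set of retained points in $\mathcal R_n=[0,n^{1/d}]^d$. This is the second model of Matérn (1986). Random designs with a minimum spacing are recommended for geostatistical surveys by Chipeta et al. (2017). Lemma 6 verifies Assumption 1 with $a=1$.

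## 3 Methodology

### 3.1 Gaussian Scale-Mixture Model

Fix $0<U<\infty$. A finite measure $\mu$ on $[0,U]$ defines the covariance function
$$C_\mu(h)=\mu(\{0\})1\{h=0\}+\int_{(0,U]}e^{-h^2/\alpha^2}\,d\mu(\alpha),$$
with nugget $\sigma_e^2=\mu(\{0\})$ and covariance matrix $\Sigma(\mu)$ on $\mathcal D_n$. Given the design, we observe $Y\sim N(X\beta,\Sigma)$, where $\Sigma=\Sigma(\mu)$ and $X$ has a fixed number $p\ge0$ of linearly independent columns. Up to a constant, the profile log-likelihood of a covariance matrix $S$ is
$$\ell_P(S)=-\tfrac12\log\det S-\tfrac12Y^\top P_SY,\qquad P_S=S^{-1}-S^{-1}X(X^\top S^{-1}X)^{-1}X^\top S^{-1}.$$

Let $\hat\mu$ be any maximizer of $\ell_P(\Sigma(\nu))$ over nonzero finite measures $\nu$ on $[0,U]$. One exists almost surely, by Proposition 1 of Siriwardana et al. (2026). Write
$$\hat\Sigma=\Sigma(\hat\mu),\qquad \hat P=P_{\hat\Sigma},\qquad \hat\sigma_e^2=\hat\mu(\{0\}),\qquad \mathrm{ISE}=\int_0^\infty(C_{\hat\mu}-C_\mu)^2\,dh.$$
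By equivariance, we take $\beta=0$ and $\mu([0,U])=1$.

We index the kernels by $t=\alpha^{-2}\in[\tau,\infty]$, where $\tau=U^{-2}$. Their matrices are $K_\infty=I$ and
$$K_t=I+e^{-t}W_t,\qquad (W_t)_{ij}=e^{-tg_{ij}}1\{i\ne j\}.$$
Put
$$w_t=\sum_{i,j}(W_t)_{ij}=2\int_0^\infty te^{-tg}J(g)\,dg.$$
Then $\|W_t\|_F^2=w_{2t}$, and the trace norm of $W_t$ is at most $w_t$. For matrices, $\|\cdot\|$ denotes the operator norm.

**Lemma 1.** *Under separation, $\|W_t\|\lesssim1$ and the eigenvalues of $K_t$ are $\asymp1$, uniformly in $t\ge\tau$.*

*Proof.* The argument is standard; see Bachoc and Furrer (2016). The row sums of $W_t$ are bounded. This gives the upper bounds, and gives $K_t\succeq I/2$ for $t$ above a constant $t_0$.

Choose $\psi$ with $\psi(0)=1$ whose Fourier transform is even, smooth, nonnegative and compactly supported. For a large constant $R$, row sums give $[\psi(R(s_i-s_j))]\succeq I/2$. For $t\in[\tau,t_0]$, the Gaussian spectral density dominates a fixed multiple of the spectral density of $\psi(R\,\cdot)$. ∎

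In particular, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for nonrandom $B$ and $u\ge0$,
$$\Pr\{|Y^\top BY-\operatorname{tr}(B\Sigma)|>u\|B\|_F\}\le2e^{-cu}.\tag{1}$$

### 3.2 The NPML Estimator and Its Gradient

We first show that the covariance matrix itself is estimated accurately. Let $\Pi$ be the orthogonal projection onto the complement of the column space of $X$.

**Lemma 2.** *Assume separation. Consider at most $n^2$ nonrandom matrix-valued maps $S\mapsto B(S)$, each $n^2$-Lipschitz in Frobenius norm on mixtures of total mass $\asymp1$. Outside a negligible event, $\|Y\|^2\lesssim n$, $\hat\mu([0,U])\asymp1$, each of the maps satisfies*
$$|Y^\top B(\hat\Sigma)Y-\operatorname{tr}\{B(\hat\Sigma)\Sigma\}|\le L^6\|B(\hat\Sigma)\|_F+n^{-1},\tag{2}$$
*and*
$$\|\hat\Sigma-\Sigma\|_F\lesssim L^6.\tag{3}$$
*If the spread condition also holds, then*
$$\|\hat\Sigma-\Sigma\|\lesssim L^{6+d+b}n^{-1/2}.\tag{4}$$

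*Proof.* By (1), we may assume $\|Y\|^2\asymp\|\Pi Y\|^2\asymp n$. Optimality under rescaling gives $Y^\top\hat PY=|\mathcal D_n|$. By Lemma 1, the left side is $\asymp\|\Pi Y\|^2/\hat\mu([0,U])$. Hence the total mass is $\asymp1$.

If $\nu$ has mass $\asymp1$, the function $g\mapsto C_\nu(\sqrt{1+g})$ is within $n^{-10}$ of a polynomial of degree at most $L^4$ on $[0,2L^2]$. To see this, discard $t>11L$ and expand the remaining exponentials, whose arguments are $O(L^3)$. Entries with gap above $L^2$ are negligible.

These matrices $\Sigma(\nu)$ therefore lie within Frobenius distance $O(n^{-9})$ of a linear space of dimension at most $L^4+2$. They have an $n^{-8}$-net of size $e^{O(L^5)}$. Applying (1) on the net with $u=L^6$ proves (2).

The map $S\mapsto P_S$ has a bounded Lipschitz constant, and $P_S-S^{-1}$ has bounded norm and rank at most $p$. Using (2) with $B(S)=P_S-P_\Sigma$ in the inequality $\ell_P(\hat\Sigma)\ge\ell_P(\Sigma)$ gives
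$$\operatorname{tr}(\hat\Sigma^{-1}\Sigma-I)-\log\det(\hat\Sigma^{-1}\Sigma)\lesssim L^6(\|\hat\Sigma-\Sigma\|_F+1).$$
The left side is $\gtrsim\|\hat\Sigma-\Sigma\|_F^2$, which proves (3).

Finally, let $f$ be the polynomial approximating the difference of the two covariance functions, and let $I$ be an interval from the spread condition. Markov's polynomial inequality gives $\max_I|f'|\le2L^9\max_I|f|$. Thus $|f|\ge\frac12\max_I|f|$ at the gaps of at least $nL^{-b}$ pairs, and (3) yields $\max_I|f|\lesssim L^{6+b}n^{-1/2}$. The constant diagonal obeys the same bound. Each row has $O(L^d)$ non-negligible entries, so (4) follows. ∎

The derivative of $2\ell_P$ at $\hat\Sigma$ in the direction $K_t$ is
$$D(t)=D(\infty)+e^{-t}\hat Q_t,\qquad \hat Q_t=Y^\top\hat PW_t\hat PY-\operatorname{tr}(\hat\Sigma^{-1}W_t).$$
Optimality gives $D\le0$ and $\int D\,d\hat\mu=0$. Hence **every support point of $\hat\mu$ maximizes $D$**. The next lemma turns this into a condition on the centered scores
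$$Q_t=Y^\top\Omega W_t\Omega Y-\operatorname{tr}(\Omega W_t),\qquad \Omega=\Sigma^{-1}.$$
Their covariances are $2\operatorname{tr}(\Omega W_t\Omega W_{t'})$.

**Lemma 3.** *Assume separation and spread. Let $\mathcal T\subset[\tau,\infty)$ be a nonrandom set of at most $n$ points, and let $T\ge\max(L^2,2\max\mathcal T)$. Outside a negligible event, $\hat\mu([0,T^{-1/2}])>0$ implies*
$$Q_t\le L^{13+d+b}(1+n^{-1/2}w_t)\qquad\text{for all }t\in\mathcal T.$$

*Proof.* Some $t'\in[T,\infty]$ maximizes $D$. Since $|\hat Q_{t'}|\lesssim n$ for finite $t'$, we get $\hat Q_t\le O(ne^{-T/2})\le1$ on $\mathcal T$. Next,
$$\hat Q_t-Q_t=Y^\top BY-\operatorname{tr}\{(\hat\Sigma^{-1}-\Omega)W_t\},\qquad B=\hat PW_t\hat P-\Omega W_t\Omega.$$
Both $B$ and $(\hat\Sigma^{-1}-\Omega)W_t$ have trace norm $O(1+\|\hat\Sigma-\Sigma\|w_t)$. Now apply (2) and (4). ∎

### 3.3 Gaussian Approximation of the Scores

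The probabilities of interest are polynomially small, so we need a Gaussian approximation with controlled relative error.

**Lemma 4.** *Let $\xi$ be a standard normal vector. Let $B_1,\dots,B_M$ be symmetric matrices with $M\le2L^5$, $\|B_l\|_F\lesssim1$ and $\|B_l\|\le L^{-40}$. Put $F_l=\xi^\top B_l\xi-\operatorname{tr}B_l$, and let $Z$ be a centered Gaussian vector with the covariance of $F$. Uniformly in $y$, and up to negligible additive terms,*
$$\tfrac12\Pr(\max Z\le y-2/L)\le\Pr(\max F\le y)\le2\Pr(\max Z\le y+2/L).$$

Let $\zeta$ be the centered stationary Gaussian process with covariance $\operatorname{sech}\{(s-s')/2\}$. It can be realized as $(1-x^2)^{1/2}\sum_{j\ge0}\xi_jx^j$ at $x=\tanh(s/2)$, with independent standard normal $\xi_j$. The result of FitzGerald, Tribe and Zaboronski (2022) on zero-free intervals of this series gives
$$\lim_{H\to\infty}\frac1H\log\Pr\Big(\sup_{[0,H]}\zeta\le0\Big)=-\frac3{16}.\tag{5}$$
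We use the following stable form of (5). General continuity results of this kind are given by Dembo and Mukherjee (2015).

**Lemma 5.** *Let $H\to\infty$ with $H\le L$. Let $Z$ be a centered Gaussian vector indexed by $[0,H]\cap L^{-4}\mathbb Z$, whose covariances are within $L^{-10}$ of those of $\zeta$. If $y_n\to0$, then*
$$\Pr(\max Z\le y_n)=\exp\{-(3/16+o(1))H\}.$$

The last lemma shows how $\zeta$ arises from the design.

**Lemma 6.** *Consider the hard-core design, and put $k=4d+3$. Outside a negligible event, Assumption 1 holds with $a=1$ and $b=12$, and for a nonrandom $v_0\asymp n$,*
$$J(g)=v_0g+O\{ng^2(1+g)^{d/2}+L^k(1+ng)^{1/2}\}\qquad\text{for all }g\ge0.\tag{6}$$
*Let $\kappa$ be large enough in terms of $d$. There is a nonrandom $v=v_n(\mu)\asymp n$ such that, for any given $t,t'\in[L^\kappa,nL^{-\kappa}]$, outside a negligible event,*
$$\frac{2\sqrt{tt'}}{v}\operatorname{tr}(\Omega W_t\Omega W_{t'})=\frac{2\sqrt{tt'}}{t+t'}+O(L^{-11}).\tag{7}$$

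The main term in (7) equals $\operatorname{sech}\{(\log t-\log t')/2\}$. Lemmas 4–6 are proved in the Appendix.

### 3.4 Theoretical Properties of the Nugget Estimator

Our first result shows that the estimator leaves a whole interval of short ranges empty.

**Proposition 1.** *Under Assumption 1, there are constants $c,\kappa>0$ such that, uniformly in $\mu$,*
$$\Pr(\hat\sigma_e^2>0)\lesssim n^{-c},\qquad \Pr\{\hat\mu([0,L^{-\kappa}])>0\}\to0.$$
*For fixed $\mu$ with $\sigma_e^2>0$, we have $\mathrm{ISE}\ge\sigma_e^5L^{-\kappa}/8$ with probability tending to one.*

*Proof.* The contact condition gives $w_t\asymp nt^{-a}$ for $1\le t\le n^\gamma$. Hence $\operatorname{Var}Q_t\asymp nt^{-a}$ for $1\le t\le n^\gamma/2$. For $t<t'$ in this range, $|\operatorname{Cov}(Q_t,Q_{t'})|\lesssim w_{t'}$, so
$$|\operatorname{Corr}(Q_t,Q_{t'})|\lesssim(t/t')^{a/2}.$$

Choose $\kappa$ with $a\kappa/2\ge15+d+b$. For $T\in\{L^{2\kappa},n^\gamma\}$, let $\mathcal T$ consist of the points $L^\kappa R^l\le T/2$, $l\ge0$, and let $M$ be their number. We may assume $\kappa\ge1$. For a large constant $R$, the correlation matrix of $(Q_t)_{t\in\mathcal T}$ has its eigenvalues in $[0.9,1.1]$.

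By Lemma 3, outside a negligible event, $\hat\mu([0,T^{-1/2}])>0$ forces every standardized score to be at most $1/L$. These scores are quadratic forms with operator norms $O(n^{-(1-a\gamma)/2})$, so Lemma 4 applies. The matching Gaussian density is at most $(1.1/0.9)^{M/2}$ times the density of $N(0,1.1I)$. Up to a negligible term, it follows that
$$\Pr\{\hat\mu([0,T^{-1/2}])>0\}\le2\,(0.6)^M.$$
We have $M\asymp L$ when $T=n^\gamma$, and $M\to\infty$ when $T=L^{2\kappa}$. This proves the first two claims.

By (3), $C_{\hat\mu}(0)\to1$ in probability. When $\hat\mu([0,L^{-\kappa}])=0$, we have $C_{\hat\mu}(h)\ge C_{\hat\mu}(0)\exp(-h^2L^{2\kappa})$. With probability tending to one, this is at least $1-\sigma_e^2/2$ for all $h\le\sigma_eL^{-\kappa}/2$. Since $C_\mu(h)\le1-\sigma_e^2$ for $h>0$, the bound on the ISE follows. ∎

**Remark 1 (A consistent estimator).** The nugget can still be recovered from $\hat\mu$. Consider two weakly convergent sequences of measures whose covariance matrices differ by $o(1)$ in operator norm. By the contact condition, for a constant $c>0$ and each fixed $g\in(0,1]$, the interval $[cg,g]$ eventually contains a gap. The difference of the limiting covariance functions therefore has zeros accumulating at $h=1$. It is analytic on $(0,\infty)$ and the total masses agree, so the two limits coincide.

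By compactness and (4), the Lévy distance between $\hat\mu$ and $\mu$ is thus below a nonrandom $\epsilon_n\to0$, outside a negligible event. Consequently, $\hat\mu([0,\epsilon_n])\to\sigma_e^2$ in probability for each fixed $\mu$.

We now state the main result. Its probabilities are taken over both the design and the data.

**Proposition 2.** *For the hard-core design, with any $d\ge1$, $\rho>0$ and $0<U<\infty$,*
$$\sup_\mu{\Pr}_\mu(\hat\sigma_e^2>0)\le n^{-3/16+o(1)}.$$
*Suppose also that the leverages $(I-\Pi)_{ii}$ are $O(1/|\mathcal D_n|)$, as they are for a known or constant mean. Then under white noise, $\mu=\delta_0$, the estimate $\hat\mu$ is a single atom at zero with probability at least $n^{-3/16-o(1)}$. In this case,*
$$\sup_\mu{\Pr}_\mu(\hat\sigma_e^2>0)=n^{-3/16+o(1)}.$$

*Proof.* Fix $\kappa$ large in terms of $d$, and put $T_1=nL^{-\kappa}$ and $H=L-2\kappa\log L$.

For the upper bound, let $\mathcal T=\{L^\kappa e^s:s\in[0,H]\cap L^{-4}\mathbb Z\}$. Condition on a design for which Lemma 6 holds for all $t,t'\in\mathcal T$. By (6), $w_t\lesssim n/t$ on $\mathcal T$. Lemma 3 then shows that, outside a negligible event, $\hat\sigma_e^2>0$ implies
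$$(t/v)^{1/2}Q_t\le1/L\qquad\text{for all }t\in\mathcal T.$$
These quadratic forms have operator norms $O(L^{-\kappa/2})$ and covariances (7). By Lemmas 4 and 5, the event has probability at most $e^{-(3/16+o(1))H}$, uniformly in $\mu$.

For the lower bound, let $\Sigma=I$. We proceed in four steps.

*Step 1: classification of the pairs.* Put $g_*=L^{\kappa+1}/n$, so that $T_1g_*=L$. Call a pair *tight* if its gap is at most $g_*$, *free* if neither of its sites belongs to a tight pair, and *mixed* otherwise. By (6), there are $\asymp L^{\kappa+1}$ tight pairs, and the smallest gap $g_1$ is at most $g_*/2$.

The expected number of triples of distinct sites with $g_{ij}\le g_*$ and $g_{il}\le n^{-1/2}$ is $O(ng_*n^{-1/2})=o(1)$. Condition on a design that has no such triple and satisfies Assumption 1 and (6). Then the tight pairs are disjoint, and all mixed pairs have gaps above $n^{-1/2}$.

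There are $O(L^{\kappa+1}(1+g)^{d/2})$ mixed pairs with gap at most $g$. So, by (6), the number of free pairs with gap at most $g_*+y$ is
$$v_0y+O\{ny^2(1+y)^{d/2}+L^k(ny+L^{\kappa+1})^{1/2}\}.$$
Integrating against $ue^{-uy}\,dy$ gives
$$V(u):=\sum_{\rm free}e^{-u(g_{ij}-g_*)}=\frac{v_0}{u}\{1+O(u^{-1}+L^{-11})\},\qquad\tau\le u\le2T_1.\tag{8}$$
Since $V$ is decreasing, $V(u)\asymp n/u$ throughout this range.

*Step 2: two independent events.* Order the tight pairs by increasing gap. Their products $Y_iY_j$ are independent, with a common symmetric continuous law. Let $E_1$ be the event that all their partial sums are at most $-1$. By Sparre Andersen's theorem, a random walk with such steps stays nonpositive for $m$ steps with probability $\binom{2m}{m}4^{-m}$. Requiring the first product to be at most $-1$ therefore gives $\Pr(E_1)\ge L^{-O(1)}$. On $E_1$, summation by parts yields
$$\sum_{\rm tight}Y_iY_je^{-tg_{ij}}\le-e^{-tg_1}\qquad\text{for all }t\ge\tau.\tag{9}$$

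For the free pairs, write $t=e^s$ and define
$$G(s)=(2t/v_0)^{1/2}\sum_{\rm free}Y_iY_je^{-t(g_{ij}-g_*)}.$$
Let $E_2$ be the event that $G\le-1/L$ on $[\log\tau,\log T_1]$. The events $E_1$ and $E_2$ involve disjoint sets of sites, so they are independent.

The covariance of $G$ is $2\sqrt{tt'}\,V(t+t')/v_0$. On this interval, $G(s)$ is a centered quadratic form with variance $\asymp1$ and operator norm $O(L^{-\kappa/2})$. Its derivative has variance $O(tV(t)/n)=O(1)$, because $|\frac12-x|e^{-x}\lesssim e^{-x/2}$ for $x\ge0$. By (1) and Jensen's inequality, the average of $|G'|$ over each cell of the grid $\kappa\log L+L^{-4}\mathbb Z$ is at most $L^2$, outside a negligible event.

Let $Z(s)$ be obtained from $G(s)$ by replacing the products $Y_iY_j$ with independent standard normal variables. Up to a negligible term, Lemma 4 gives
$$\Pr(E_2)\ge\tfrac12\Pr(Z\le-4/L\text{ on the grid}).$$
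The correlations of $Z$ are nonnegative. By Slepian's inequality, the last probability is at least the product of the corresponding probabilities over any partition of the interval.

The piece $[\kappa\log L,\log T_1]$ contributes $e^{-(3/16+o(1))H}$, by (8) and Lemma 5. Divide the rest into $O(\log L)$ pieces of length at most a small constant $l_0$. A piece starting at $s$ contributes at least $\Pr\{Z(s)\le-2\}-O(l_0)\gtrsim1$. Thus
$$\Pr(E_1\cap E_2)\ge n^{-3/16-o(1)}.$$

*Step 3: the nugget beats every finite $t$.* Let $r=\Pi Y$ and $\delta=L^{-\kappa-2}$. We claim that on $E_1\cap E_2$, outside a negligible event,
$$r^\top W_tr\le-\delta\|W_t\|_F\qquad\text{for all }t\in[\tau,\infty).\tag{10}$$
Put $\Psi(t)=e^{-tg_1}+e^{-tg_*}(n/t)^{1/2}$. By (6),
$$w_t\lesssim L^{\kappa+1}e^{-tg_1}+e^{-tg_*}n/t,\qquad\text{so}\qquad\|W_t\|_F\le L^\kappa\Psi(t).$$
We may assume $\max_i|Y_i|\le L$ and, by the leverage condition, $\max_i|Y_i-r_i|\le Ln^{-1/2}$.

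For $t\le T_1$, inequality (9) and the event $E_2$ show that the tight and free pairs together contribute at most $-c\Psi(t)/L$ to $Y^\top W_tY$. For $t>T_1$, we have $e^{-tg_*}\le n^{-1/2}e^{-tg_1}$. Then $\Psi(t)\le2e^{-tg_1}$, and the free pairs contribute $O(L^2V(T_1)e^{-tg_*})=o(e^{-tg_1})$. The same bound therefore follows from (9) alone.

For every $t$, the mixed pairs contribute
$$O(L^{\kappa+3}e^{-t/\sqrt n})=O(L^{\kappa+3}n^{-1/4}\Psi(t)).$$

It remains to replace $Y$ by $r$. For $t\ge L^\kappa$, the change is $O(L^2n^{-1/2}w_t)=o(\Psi(t)/L)$. For $t\le L^\kappa$, the matrix $\Pi W_t\Pi-W_t$ has rank at most $2p$, and it and its derivative in $t$ have bounded norms. Applying (1) on a grid of mesh $n^{-2}$ bounds the change by $O(L^2)=o(\Psi(t)/L)$. This proves (10).

*Step 4: the global maximizer.* Write $\hat\Sigma=\hat c(I+\Delta)$, where $\hat c=\hat\mu([0,U])$. The matrix $\Delta$ has zero trace and is a nonnegative mixture of the $W_t$. By (10) and the triangle inequality, $r^\top\Delta r\le-\delta\|\Delta\|_F$.

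Lemma 2 gives $\hat c=1+o(1)$, $\|\Delta\|_F\lesssim L^6$ and $\|\Delta\|\le n^{-1/2+o(1)}$. With $\tilde\Delta=\Pi\Delta\Pi$,
$$\begin{aligned}0\le2\{\ell_P(\hat\Sigma)-\ell_P(\hat cI)\}&=-\log\det(I+\Delta)+\hat c^{-1}r^\top\{I-(I+\tilde\Delta)^{-1}\}r\\&\le0.6\|\Delta\|_F^2-\hat c^{-1}\{\delta\|\Delta\|_F+0.9\|\tilde\Delta r\|^2\}.\end{aligned}$$
The right side is negative if $0<\|\Delta\|_F\le\delta$. Applying (2) to $\tilde\Delta^2$ gives $\|\tilde\Delta r\|^2\ge\|\Delta\|_F^2-n^{-1/3}$, so it is also negative if $\|\Delta\|_F>\delta$. Hence $\Delta=0$, and $\hat\mu$ is concentrated at zero. ∎

## 4 The Square Lattice

The simulations of Siriwardana et al. use a square lattice. There, all nearest-neighbor gaps equal zero and the contact condition fails. The nugget can then survive, but it is still not estimated consistently.

**Proposition 3.** *Let $\mathcal D_n=\{1,\dots,m\}^2$, $n=m^2$ and $\mu=\delta_0$. Each of the following has probability bounded away from zero as $n\to\infty$.*

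1. *$\hat\mu$ is a single atom at zero.*
2. *$\hat\mu$ is a single atom at a range $\hat\alpha\sim(2/L)^{1/2}$. In this case $\hat\sigma_e^2=0$ and $\mathrm{ISE}\sim\{\pi/(4L)\}^{1/2}$.*

*Proof.* For integers $\lambda\ge1$, let $A_\lambda$ be the adjacency matrix of the pairs at squared distance $\lambda$, so that $\|A_\lambda\|\lesssim\lambda$. In the variable $q=e^{-t}\in[0,e^{-\tau}]$, the gradient $D$ equals a constant plus
$$\phi(q)=\sum_\lambda u_\lambda q^\lambda,\qquad u_\lambda=Y^\top\hat PA_\lambda\hat PY-\operatorname{tr}(\hat\Sigma^{-1}A_\lambda).$$
Apply (2) and (3) to $\hat PA_\lambda\hat P-A_\lambda$. Using $x^{-2}-x^{-1}=1-x+O((x-1)^2)$ on the eigenvalues of $\hat\Sigma$, we obtain
$$u_\lambda=\sqrt n\,\eta_\lambda-C_{\hat\mu}(\sqrt\lambda)\|A_\lambda\|_F^2+O(\lambda L^{12}),\qquad\eta_\lambda=n^{-1/2}Y^\top A_\lambda Y.\tag{11}$$

The $\eta_\lambda$ are uncorrelated and have variances $O(\lambda)$. Any finite set of them is asymptotically normal, by the central limit theorem for finitely dependent fields. Put $R=\sum_{\lambda\ge3}\lambda^2e^{-\tau(\lambda-2)}|\eta_\lambda|$. Then $(\eta_1,\eta_2,R)$ converges in law to a vector with independent finite coordinates, of which the first two are nondegenerate normal.

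The event $2\eta_2+R<-1$ therefore has probability bounded away from zero jointly with $\eta_1<-1$, and also jointly with $\eta_1>1$. On this event, (11) and $C_{\hat\mu}\ge0$ give $\phi''<0$. Thus $\hat\mu$ is a single atom, at the maximizer $\hat q$ of $\phi$. If $\eta_1<-1$, then $\phi'(0)<0$ and $\hat q=0$.

Suppose $\eta_1>1$. By (3), the atom has mass $1+o(1)$ and $\hat q\lesssim L^6n^{-1/2}$. In particular, $\phi'(\hat q)\le0$. By (1), (3) and (11), $|u_\lambda|\lesssim\lambda L^{12}\sqrt n$, so $u_1\le O(L^{18})$. Now (11) with $\lambda=1$ gives $\hat q\gtrsim n^{-1/2}$. Hence $\hat\alpha^{-2}\sim L/2$, and $\mathrm{ISE}\sim\hat\alpha(\pi/8)^{1/2}$. ∎

## 5 Discussion

We have shown that the NPML estimator can fit the covariance matrix at a nearly parametric rate while assigning exactly zero mass to the nugget. A zero estimate should therefore not be read as evidence that the measurements are free of error. The fitted mass at all short ranges, as in Remark 1, is a safer summary.

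The ISE in Proposition 3 scales with $\sigma_e^4$. This is a plausible explanation for the large errors that Siriwardana et al. report at $\sigma_e=2$, although their simulated fields are not white noise and the proposition does not cover them.

Our results have some limitations. The upper bound $n^{-3/16+o(1)}$ holds for every true covariance, but the matching lower bound is proved only for white noise. The results concern the exact maximizer with $U$ fixed. A coarse grid of ranges, or finite numerical precision, removes some of the nugget's competitors and can change the probabilities. We have not optimized the powers of $\log n$, and designs without a minimum spacing require a different analysis.

## 6 Appendix

### 6.1 Proof for Lemma 4

We use Cramér's exponential tilting. Add an independent $N(0,L^{-4}I)$ vector to each of $F$ and $Z$. Outside a negligible event, this changes each coordinate by at most $1/L$, and both smoothed vectors have norm at most $L^5$. It suffices to show that the ratio of their densities tends to one, uniformly on $\|x\|\le L^5$.

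Let $\Gamma=\operatorname{Cov}(F)$, $\Lambda=\Gamma+L^{-4}I$ and $\theta=\Lambda^{-1}x$, so that $\|\theta\|\le L^9$. For complex $z$ with $\|z\|\le2L^9$, the matrix $B(z)=\sum_lz_lB_l$ satisfies $\|B(z)\|_F\le L^{12}$ and $\|B(z)\|\le L^{-28}$. Hence
$$\log Ee^{z^\top F}=\sum_{j\ge2}\frac{2^{j-1}}j\operatorname{tr}B(z)^j=\tfrac12z^\top\Gamma z+O(L^{-4}).$$

By Fourier inversion, the smoothed density of $F$ at $x$ is
$$(2\pi)^{-M}\int_{\mathbb R^M}Ee^{z^\top F}\exp\{L^{-4}z^\top z/2-z^\top x\}\,du,\qquad z=\theta+iu.$$
Divide the integrand by $\exp(-x^\top\Lambda^{-1}x/2)$. For $\|u\|\le L^9$, it becomes $(1+o(1))\exp(-u^\top\Lambda u/2)$.

For $\|u\|>L^9$, its modulus is at most $2\exp(-L^{-4}\|u\|^2/2)$, and this also bounds the Gaussian integrand. That region contributes at most $\exp\{-L^{14}/4+O(L^6)\}$, whereas
$$\int_{\mathbb R^M}\exp(-u^\top\Lambda u/2)\,du\ge e^{-O(L^6)}.$$
The ratio of the densities therefore tends to one. ∎

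### 6.2 Proof for Lemma 5

The covariance matrices of $Z$ and of the sampled process $\zeta$ differ by at most $2L^{-5}$ in operator norm. Their square roots therefore differ by at most $2L^{-5/2}$. Generate both vectors from one standard normal vector. Then their coordinates differ by at most $1/L$, outside a negligible event.

Since $\zeta'$ has bounded variance, Jensen's inequality shows that $\zeta$ oscillates by at most $1/L$ on each grid cell, again outside a negligible event. It thus suffices to prove the claim for $\varpi(y)=\Pr(\sup_{[0,H]}\zeta\le y)$.

The function $f(s)=\int_0^H\operatorname{sech}\{(s-u)/2\}\,du$ is at least 1 on $[0,H]$ for large $H$. Its squared Cameron–Martin norm is at most $2\pi H$. The Cameron–Martin formula for the shift $-\epsilon f$, together with Hölder's inequality, gives
$$\varpi(y)\le\varpi(y+\epsilon)\le\varpi(y)^{1/(1+\epsilon)}e^{\pi\epsilon H}.$$
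Take $y=0$ and $y=-\epsilon$, with $\epsilon\to0$, and apply (5). ∎

### 6.3 Proof for Lemma 6

*Concentration.* Suppose $F=\sum_jF_j$ has one term for each unit cube meeting $\mathcal R_n$. Suppose also that $|F_j|\lesssim L^d$, and that $F_j$ depends only on the Poisson points within distance $L^3$ of its cube. Split the terms into $O(L^{3d})$ classes of independent variables. Bernstein's inequality gives, outside a negligible event,
$$|F-EF|\le L^k\Big(1+\sum_jE|F_j|\Big)^{1/2}.\tag{12}$$

*Mean pair counts.* Give each pair either the weight $m_{ij}=1$ or the weight $m_{ij}=2(\Omega_{ii}\Omega_{jj}+\Omega_{ij}^2)$. Both are $\asymp1$. By the Mecke formula, the expected total weight of pairs with gap in $dg$ is $M(g)\,dg$, where
$$M(g)=\frac{\rho^2}4(1+g)^{d/2-1}\int_{\mathcal R_n}\int_{S^{d-1}}E\,m(s,s+\sqrt{1+g}\,\omega)\,d\omega\,ds.$$
Here $m(s,s')$ is the weight computed after adding $s$ and $s'$, with independent marks, to the Poisson process. It is zero unless both become sites.

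Both points are retained if their open unit balls contain no other point. Hence $M(0)\asymp n$ and $M(g)\gtrsim n/L$ for $g\le2L^2$. We claim that
$$|M(g)-M(0)|\lesssim ng,\qquad0\le g\le1.\tag{13}$$

Passing from gap 0 to gap $g$ moves the second point by $O(g)$. It crosses the boundary of $\mathcal R_n$ only for a set of $s$ of volume $O(ng)$. A retention decision can change only if a Poisson point lies in the symmetric difference of the two unit balls, which has probability $O(g)$. Otherwise, $\Sigma$ changes in one row and column by $O(g)$ in norm, because $te^{-tx}\lesssim e^{-\tau x/2}$ for $t\ge\tau$ and $x\ge1$. The weight then changes by $O(g)$, which proves (13).

Take weight 1 and $v_0=M(0)$. Applying (12) on a grid of mesh $1/n$, together with (13) and monotonicity, gives (6) for $g\le1$. For $g>1$, it follows from separation. The contact condition follows from (6), with $\gamma=1/2$. Applying (12) to the number of sites, and to pair counts in intervals of length $L^{-10}/2$, gives the rest of Assumption 1.

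*Covariance of the scores.* Assume $t\le t'$. Remove the pairs with gap above 1 from $W_t$ and $W_{t'}$, and remove the entries at distance above $L$ from $\Sigma$. Approximate $\Omega$ by the first $\lceil L^{3/2}\rceil$ terms of a Neumann series for this truncated matrix. By Lemma 1, all these errors are negligible. The approximate inverse has range $O(L^{5/2})$.

The $i$th diagonal entry of $W_{t'}\Omega W_t\Omega$ now depends only on points within distance $L^3/2$ of $s_i$. It is bounded by a constant times the $i$th row sum of $W_{t'}$. Since $Ew_{t'}\lesssim n/t'$, inequality (12) shows that the trace is within $O(L^k\sqrt{n/t'})$ of its mean.

To find the mean, expand $W_t$ and $W_{t'}$ as sums over pairs. A term involving two distinct pairs is $O(e^{-tg-t'g'})$, where $g$ and $g'$ are their gaps. It vanishes unless the pairs lie within distance $L^3$ of each other. By the Mecke formula, these terms contribute $O(L^{3d}n/(tt'))$, whether or not the pairs share a site.

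The terms with equal pairs carry the second weight above, up to a negligible error. Let $v=M(0)$ for that weight. By (13), they contribute $v/(t+t')+O(n/(t+t')^2)$.

After multiplication by $2\sqrt{tt'}/v$, the total error is $O(L^{k-\kappa/2}+L^{3d-\kappa})$. For large $\kappa$, this proves (7). ∎
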